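\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Lower bounds for estimators based on periodic test functions in the Rosenblatt Ornstein-Uhlenbeck model with periodic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Langevin equation with a trigonometric periodic mean and Rosenblatt noise of known index $H$, observed over $n$ periods. Shevchenko and Tudor estimate its drift at the rate $n^{1-H}$ from integrals of the path against finitely many periodic test functions. We prove minimax lower bounds for all estimators that use $m$ arbitrary bounded periodic test functions. Under a uniform version of their identifiability condition, their estimator, after truncation, is asymptotically minimax in this class, with the exact constant, if and only if $m=o(n^{(2-2H)/(2H-1)})$. The minimax quadratic risk is of order $(n^{2-2H}+m^{2H-1})^{-1}$ when $m^{2H-1}\le n^{1-\delta}$, and of this order up to a factor $n^{o(1)}$ for every polynomially growing $m$.
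\end{abstract}

{\bf 2020 AMS Classification Numbers:} 62M09, 62C20, 60G18, 60H07.

\section{Introduction}

Drift estimation for the Ornstein-Uhlenbeck process with periodic mean was studied in \cite{DFK} for Wiener noise and in \cite{DFW}, \cite{BESV}, \cite{SW} for fractional Brownian noise. Hermite noise with a constant mean was treated in \cite{NT}. Shevchenko and Tudor \cite{ST} introduced the model
\begin{equation}\label{sde}
dX_t=(L(t)-\alpha X_t)\,dt+dZ^H_t,\qquad X_0=0,\qquad L=\sum_{i=1}^p\mu_i\varphi_i,
\end{equation}
where $Z^H$ is a Rosenblatt process of index $H\in(\frac12,1)$ and the $\varphi_i$ are $1$-periodic. From the path on $[0,n]$ they estimate $\vartheta=(\mu_1,\dots,\mu_p,\alpha)$ at the rate $n^{1-H}$.

For fractional Brownian noise the Cameron-Martin theorem shows that the average of $L$ cannot be estimated faster. Rosenblatt noise behaves differently. Its renormalized quadratic variation converges to the noise itself \cite{TV}. \v Coupek, K\v r\'\i\v z and Maslowski \cite{CKM} showed that a drift parameter can be estimated consistently on a bounded time interval, so that there is no Girsanov theorem. A lower bound for continuous observations must therefore refer to the statistics that are used. None of the quoted works gives such a bound.

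The first estimator in Section 6 of \cite{ST} depends on the path only through
\begin{equation}\label{data}
\int_0^n\phi_j(t)\,dX_t,\qquad \int_0^n\phi_j(t)X_t\,dt,\qquad j=1,\dots,m,
\end{equation}
with $m=p+1$ bounded $1$-periodic functions $\phi_j$. Seasonal averages and Fourier coefficients are of the same form. We ask how much can be gained if $m$ grows with $n$, the $\phi_j$ are chosen freely, and any measurable function of (\ref{data}) is allowed.

Let $R_{n,m}$ be the resulting minimax quadratic risk over a compact parameter box. We take $H$ known and the $\varphi_i$ in the trigonometric basis, with $\varphi_1=1$. For the upper bounds we also assume $m\ge p+1$ and a uniform version of condition (A1) of \cite{ST}. We prove that
$$n^{2-2H}R_{n,m}\to1\quad\Longleftrightarrow\quad m=o(m_n^*),\qquad m_n^*:=n^{\frac{2-2H}{2H-1}} .$$
The constant $1$ is attained by the estimator of \cite{ST}, with its estimate of $\alpha$ truncated. Thus, for $H=0.6$, no family of $o(n^4)$ test functions improves on their $p+1$ functions, even by a constant factor. The rate can be improved if and only if $m/m_n^*\to\infty$. More precisely, for every $\delta>0$,
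$$R_{n,m}\asymp\frac1{n^{2-2H}+m^{2H-1}}\qquad\text{if } m^{2H-1}\le n^{1-\delta}.$$
For each of $\mu_2,\dots,\mu_p$ the order is $(n+m^{2H-1})^{-1}$. For larger, polynomially growing $m$ we obtain both orders only up to a factor $n^{o(1)}$. We prove no lower bound for $\alpha$ alone. The other two estimators of \cite{ST} use $\int_0^nX_t^2dt$ and lie outside our class.

The exponent has a simple source. The variance of the $j$th Fourier coefficient of the noise is modulated by a relative amount of order $j^{H-1}Z^H_n/n$, and $\sum_{j\le m}j^{2H-2}\asymp m^{2H-1}$. Our upper bound exploits this, and is a frequency domain version of the idea of \cite{TV} and \cite{CKM}. The main work is to show that nothing does better. There is no tractable likelihood, and for $H<\frac34$ the critical dimension $m_n^*$ exceeds the number of periods. Results on densities in fixed dimension, such as \cite{LNNT}, therefore do not suffice. We obtain dimension-free bounds from the Malliavin calculus and from Le Jan's representation of Wick squares by Poisson ensembles of loops \cite{LJ}, \cite{LMR}.

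Section 2 recalls this representation. Section 3 describes the estimation problem and builds two norms adapted to the test functions. Section 4 contains the regularity estimates and Section 5 the lower bounds. Estimators attaining them are constructed in Section 6. The Appendix states the standard results that we use.

\section{Preliminaries: The Rosenblatt process and its decomposition into loops}

Put $\beta=H-\frac12$ and $e_j(t)=e^{2\pi ijt}$. For $0<r<\frac12$ let
\begin{equation}\label{norm}
\|\phi\|_{-r}^2=\iint\phi(x)\overline{\phi(y)}|x-y|^{2r-1}dx\,dy=\int\Big|\int_J\phi\Big|^2\nu_r(dJ).
\end{equation}
Here $\nu_r$ is the measure $(1-2r)(2-2r)(y-x)^{2r-3}dx\,dy$ on intervals $J=(x,y)$. It satisfies $\nu_r\{J\supset I\}=|I|^{2r-1}$ for every interval $I$, which gives the second equality and also
\begin{equation}\label{avg}
\Big|\int_I\phi\Big|\le|I|^{\frac12-r}\|\phi1_I\|_{-r}.
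\end{equation}
The dual norm $\|\cdot\|_r$ is a multiple of the homogeneous Sobolev norm of order $r$. We denote the corresponding spaces by $\mathcal H^{\pm r}$. For periodic $v=\sum\hat v_je_j$ and $r\in\R$ we set $\|v\|_{(r)}^2=\sum(1+|j|)^{2r}|\hat v_j|^2$.

The Fourier transform of $|t|^{H-1}$ is $\mathfrak g(\omega)=2\Gamma(H)\cos(\pi H/2)|\omega|^{-H}$. Let $\cD$ be the operator with symbol $1/\mathfrak g$. Then $-\cD$ generates a symmetric $H$-stable process with Green kernel $|x-y|^{H-1}$. For a finite union $U$ of open intervals, let $G_U$ be the Green operator of this process killed on leaving $U$. Let $\xi_U$ be the centered Gaussian field with covariance $G_U$. Its Wick square is
$$:\!\xi_U^2\!:(\psi)=I_2(G_U^{1/2}\psi G_U^{1/2}),$$
where $\psi$ is bounded with bounded support and acts by multiplication. With $d_H^2=H(2H-1)/2$, the family $d_H:\!\xi_\R^2\!:(\psi)$ has the law of the Wiener integrals $Z(\psi)=\int\psi\,dZ^H$, since the cumulants agree (see \cite{T}). We also use the periodic operator defined by $G_\T e_0=0$ and $G_\T e_j=\mathfrak g(2\pi j)e_j$.

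\begin{prop}[\cite{LJ}, \cite{LMR}]\label{loops}
There are random linear functionals $Z_U$, with $Z_\R=Z$, such that $Z_U$ has the law of $d_H:\!\xi_U^2\!:$ and such that $Z_{U_1},\dots,Z_{U_k}$ and $Z_U-\sum_jZ_{U_j}$ are independent whenever $U_1,\dots,U_k\subset U$ are disjoint.
\end{prop}
\pf The loop measure of the killed process is the restriction of the loop measure of the stable process to the loops $\gamma$ that stay in $U$. By Lemma 2.1 of \cite{LMR}, the $k$th moment of $\int\psi(\gamma_t)dt$ under this measure is $(k-1)!\tr(G_U^{1/2}\psi G_U^{1/2})^k$ for $k\ge2$. Take a Poisson process whose intensity is half the loop measure. Let $Z_U(\psi)$ be $2d_H$ times the compensated sum of $\int\psi(\gamma_t)dt$ over its loops in $U$. This variable has the cumulants of $d_H:\!\xi_U^2\!:(\psi)$, which determine the law. Disjoint sets of loops give independent variables. \qed

We write $V_U(\psi)=\E Z_U(\psi)^2$.

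\begin{lemma}\label{sob}
Let $I$ be a bounded interval and $0<r<\frac12$. The following hold with constants depending only on $H$ and $r$.
\begin{itemize}
\item[(a)] If $s,\sigma\in(0,\frac12)$ and $s+\sigma=H$, multiplication by $\psi$ from $\mathcal H^s$ to $\mathcal H^{-\sigma}$ has Hilbert-Schmidt norm $\|\psi\|_{-\beta}$.
\item[(b)] $V_I(\psi)\asymp\|\psi1_I\|_{-\beta}^2$.
\item[(c)] $\|G_I^{r/H}v\|_r\le C\|v\|_{L^2(I)}$ and $\|1_{(0,1)}G_\T^{r/H}v\|_r\le C\|v\|_{L^2(0,1)}$.
\item[(d)] For disjoint intervals $I_1,\dots,I_K$ we have $\sum_k\|u1_{I_k}\|_r^2\le CK^{2r}\|u\|_r^2$.
\end{itemize}
\end{lemma}
\pf (a) The squared Hilbert-Schmidt norm is $\iint\psi(x)\psi(y)|x-y|^{2s-1}|x-y|^{2\sigma-1}dx\,dy$.

(b) Replacing $u$ by $u1_I$ in (\ref{var}) shows that $cG_\R\le G_I\le G_\R$ as quadratic forms on $L^2(I)$. It remains to note that $\|G^{1/2}\psi G'^{1/2}\|_{HS}$ is monotone in $G$ and in $G'$.

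(c) By scaling we may take $I=(-1,1)$. By (\ref{riesz}), $\cD G_Iv=v-\int_I\Pi(y,\cdot)v(y)dy$. For $z>1$, with $a=1-y$ and $b=z-1$, we have $\Pi(y,z)\le C(a/b)^{H/2}(a+b)^{-1}$. This kernel is homogeneous of degree $-1$ and $\int_0^\infty a^{(H-1)/2}(1+a)^{-1}da<\infty$, so it is bounded on $L^2$. The case $z<-1$ is symmetric. Hence $G_I$ maps $L^2(I)$ boundedly into the Sobolev space of order $H$ on $\R$, and interpolation gives the claim. For $G_\T$ use the equivalence of norms stated in the Appendix.

(d) Let $d(x)$ be the distance from $x$ to the set of end points. By the Gagliardo formula the sum is at most $C\|u\|_r^2+C\int u^2d^{-2r}$. Since $|\{d<t\}|\le4Kt$, the claim follows from (\ref{lorentz}). \qed

\section{The periodic statistics and two norms attached to them}

In (\ref{sde}) we let $\varphi_1=1,\varphi_2,\dots,\varphi_p$ be distinct elements of the real trigonometric basis of $L^2(0,1)$. The parameter ranges over a compact box $\Theta\subset\R^p\times(0,\infty)$ with nonempty interior. Define
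$$R_{n,m}=\inf\sup_{\vartheta\in\Theta}\E_\vartheta|\hat\vartheta-\vartheta|^2,\qquad R^{(i)}_{n,m}=\inf\sup_{\vartheta\in\Theta}\E_\vartheta(\hat\mu_i-\mu_i)^2.$$
The infima run over all deterministic bounded $1$-periodic Borel functions $\phi_1,\dots,\phi_m$ and all Borel functions of (\ref{data}). These risks are nonincreasing in $m$.

Below, $m$ and the $\phi_j$ may depend on $n$, and $n\to\infty$. The constants $c,C>0$ never depend on $n$, $m$ or the $\phi_j$.

Put $\tilde\phi(s)=\int_s^\infty e^{-\alpha(t-s)}\phi(t)dt$, which is bounded and periodic. By Fubini's theorem,
\begin{equation}\label{fub}
\int_0^n\phi X_t\,dt=\int_0^n\big(\tilde\phi(s)-\tilde\phi(0)e^{-\alpha(n-s)}\big)\big(L(s)ds+dZ^H_s\big).
\end{equation}
For the lower bounds we fix an interior point $\vartheta_0$ of $\Theta$ and vary a single $\mu_i$. By (\ref{sde}) and (\ref{fub}), the data (\ref{data}) are then linear combinations of the integrals over $(0,n)$, with respect to $L\,dt+dZ^H$, of
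\begin{equation}\label{red}
\psi\in\cE_0,\qquad 1,\qquad e^{-\alpha(n-t)}.
\end{equation}
Here $\cE_0$ is a space of bounded periodic functions with mean zero, and $\dim\cE_0\le2m$.

Let $\cE$ be any space of bounded periodic functions with $\dim\cE\le3m$. For a partition $\cP$ of $(0,1)$ into intervals, put $|\psi|_\cP^2=\sum_{I\in\cP}V_I(\psi)$. Let $\tr_\cP V_I$ be the trace of $V_I$ on the Euclidean space $(\cE,|\cdot|_\cP)$. These traces add up to $\dim\cE$. We first find a partition over which $\cE$ is evenly spread.

\begin{lemma}\label{part}
There is a partition $\cP$ with at most $Cm$ cells such that $|I|\le1/m$ and $\tr_\cP V_I\le1$ for all $I\in\cP$.
\end{lemma}
\pf For the uniform partition of small mesh $h$, Lemma \ref{sob}(b) and (\ref{avg}) give $V_I(\psi)\le Ch^{2H}\|\psi\|_\infty^2$ and $|\psi|_\cP^2\ge ch^{2H-1}\|\psi\|_{L^2}^2$ on $\cE$. As $\cE$ has finite dimension, the two conditions on the cells hold for $h$ small.

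Among the partitions satisfying them, take one with the fewest cells. If two neighbours $I,I'$ are merged into $I''$, then $V_I+V_{I'}\le V_{I''}\le C_0(V_I+V_{I'})$ by Proposition \ref{loops} and Lemma \ref{sob}(b). The norm increases, so the traces of the other cells do not. By minimality, either $|I|+|I'|>1/m$ or $\tr_\cP(V_I+V_{I'})>1/C_0$. Hence there are at most $m+3C_0m$ disjoint pairs of neighbours. \qed

Fix this $\cP$. Let $\cQ$ be a partition whose cells are unions of at most $K$ consecutive cells of $\cP$. By Proposition \ref{loops} and Lemma \ref{sob}(b),
\begin{equation}\label{comp}
|\psi|_\cP\le|\psi|_\cQ\le CK^{1/2}|\psi|_\cP.
\end{equation}
Let $(\psi_i)$ be an orthonormal basis of $\cE$ for $|\cdot|_\cP$, and $(\chi_j)$ one for $|\cdot|_\cQ$. Fix $s\in(\beta,H/2)$ and put $\sigma=H-s<\frac12$. Let $\cG=\bigoplus_{Q\in\cQ}G_Q$ on $L^2(0,1)$. If $\cQ=\{(0,1)\}$ we also allow $\cG=G_\T$. Define
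$$A_\psi=\cG^{1/2}\psi\,\cG^{1/2},\qquad B_\psi=\cG^{\sigma/H}\psi\,\cG^{s/H},\qquad A_i=A_{\psi_i},\qquad B_i=B_{\psi_i}.$$
For $\mathbf i=(i_1,\dots,i_k)$ write $|\mathbf i|=k$ and $A_{\mathbf i}=A_{i_k}\cdots A_{i_1}$. The following estimates drive both expansions in Section 4.

\begin{lemma}\label{chain}
We have $\sum_iB_i^*B_i\le CK^{2s}$. For fixed $k\ge1$, all $\psi\in\cE$ and all Hilbert-Schmidt $Y$,
\begin{align}
\sum_j\sum_{|\mathbf i|=k}\big(\tr A_{\chi_j}A_{\mathbf i}A_\psi\big)^2&\le CK^{2sk}|\psi|_\cQ^2,\label{ch1}\\
\sum_{|\mathbf i|=k}\|A_{\mathbf i}Y\|_{HS}^2&\le CmK^{1+2sk}\|Y\|_{HS}^2.\label{ch2}
\end{align}
\end{lemma}
\pf We first show that for $u$ supported in a cell $Q\in\cQ$,
\begin{equation}\label{key}
\sum_i\|\psi_iu\|_{-\sigma}^2\le C\sum_{I\in\cP}\|u1_I\|_s^2.
\end{equation}
An interval $J$ meets at most two cells of $\cP$ without containing them. Thus (\ref{norm}) gives
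$$\|\psi u\|_{-\sigma}^2\le3\sum_I\|\psi u1_I\|_{-\sigma}^2+3\int\Big(\sum_{I\subset J}\int_I\psi u\Big)^2\nu_\sigma(dJ).$$
By Lemma \ref{sob}(a) and (b), $\|\psi u1_I\|_{-\sigma}^2\le CV_I(\psi)\|u1_I\|_s^2$. Since $\sum_iV_I(\psi_i)\le1$, the first term obeys (\ref{key}). By the same inequality, (\ref{avg}) and Cauchy-Schwarz, the linear form $\psi\mapsto\sum_{I\subset J}\int_I\psi u$ on $(\cE,|\cdot|_\cP)$ has squared norm at most $C\sum_{I\subset J}|I|^{1-2\sigma}\|u1_I\|_s^2$. This squared norm is the sum of its squares over the basis $(\psi_i)$. Integrating in $J$ proves (\ref{key}).

Now take $u=\cG^{s/H}v$. Using in turn the dual form of Lemma \ref{sob}(c), (\ref{key}), and Lemma \ref{sob}(d) and (c), we get
$$\sum_i\|B_iv\|^2\le C\sum_Q\sum_i\|\psi_iu1_Q\|_{-\sigma}^2\le CK^{2s}\sum_Q\|u1_Q\|_s^2\le CK^{2s}\|v\|^2 .$$

By Lemma \ref{sob}(a)--(c), $\|A_\psi\|_{HS}+\|B_\psi\|_{HS}\le C|\psi|_\cQ$. By duality, $\sum_j(\tr B_{\chi_j}Y)^2\le C\|Y\|_{HS}^2$. The trace of a product of at least two $A$'s equals that of the corresponding $B$'s, since the diagonal entries agree in an eigenbasis of $\cG$. Together with the bound on $\sum B_i^*B_i$, applied $k$ times, this gives (\ref{ch1}).

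Finally, $\Phi(Y)=\sum_iA_iYA_i$ is a self-adjoint operator on the Hilbert-Schmidt class, and
$$\|\Phi\|^{2l}\le\tr\Phi^{2l}=\sum_{|\mathbf i|=2l}(\tr A_{\mathbf i})^2\le\Big(\sum_i\|B_i\|_{HS}^2\Big)^2\Big\|\sum_iB_i^*B_i\Big\|^{2l-2}.$$
Letting $l\to\infty$ gives $\|\Phi\|\le CK^{2s}$. The left side of (\ref{ch2}) equals $\langle\sum_iA_i^2,\Phi^{k-1}(YY^*)\rangle_{HS}$, and $\tr\sum_iA_i^2\le CmK$ by (\ref{comp}). \qed

\section{Regularity of the periodic statistics}

Throughout this section $\delta\in(0,1)$ is fixed and
$$m\to\infty,\qquad m^{2\beta}\le n^{1/\delta},\qquad K^{2\beta}\le Cn^{1-\delta}.$$
We put $\varepsilon=K^s/\sqrt n$ and choose $s$ so close to $\beta$ that
\begin{equation}\label{eps}
K^{s-\beta}\varepsilon\le Cn^{-\delta/4}.
\end{equation}

\subsection{Translations}

Let $\cE$ be a Euclidean space with norm $|\cdot|$ and let $W$ be a random element of its dual $\cE^*$. Consider smooth functions $f$ on $\cE^*$, bounded with all derivatives, with values in an arbitrary Euclidean space. Put $f_W(x)=\E f(x+W)$. We write $\|\nabla^kf\|$ for the supremum over $x$ of the Hilbert tensor norm of $\nabla^kf(x)$, each of the $k$ indices being measured by $|\cdot|$.

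We call $W=W_n$ {\it regular for} $|\cdot|$ if there is $\tilde W$ with
$$d_{TV}(W,\tilde W)\to0\qquad\text{and}\qquad\|\nabla f_{\tilde W}\|\le C\|f\|\ \text{ for all such }f.$$
Regularity is preserved when an independent vector is added. It implies
\begin{equation}\label{tv}
d_{TV}(W+x,W)\le C|x|_*+o(1)\qquad\text{uniformly in }x\in\cE^*,
\end{equation}
where $|\cdot|_*$ is the dual norm. Since $f$ may be vector valued, the definition can be iterated: a sum of $q$ independent regular vectors is within $o(1)$ in total variation of a vector $\tilde W$ with
\begin{equation}\label{high}
\|\nabla^kf_{\tilde W}\|\le C\|f\|,\qquad 0\le k\le q.
\end{equation}

\begin{lemma}\label{white}
Let $W=\sum_\nu W_\nu$ be a finite sum of independent vectors in $\cE^*$, each distributed as a vector of double Wiener-It\^o integrals. Put $V_\nu(\psi)=\E W_\nu(\psi)^2$. Suppose that $|\psi|^2=\sum_\nu V_\nu(\psi)$ and $\tr V_\nu\le\kappa\le1$ for all $\nu$. If $e^{-1/(24\kappa)}\dim\cE\to0$, then $W$ is regular for $|\cdot|$.
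\end{lemma}
\pf Realize the $W_\nu$ on independent Gaussian spaces, so that $W(\psi)=I_2(\mathbf A_\psi)$ with $\mathbf A_\psi$ symmetric and block diagonal. Put $\Xi\psi=DW(\psi)/\sqrt2$ and $\Gamma=\Xi^*\Xi$. Then $\Gamma=\sum\Gamma_\nu$ with independent $\Gamma_\nu\ge0$ and $\E\Gamma_\nu=V_\nu$.

We have $\Gamma_\nu^2\le(\tr\Gamma_\nu)\Gamma_\nu$, and $\E N^2N'^2\le3\E N^2\E N'^2$ for centered jointly Gaussian $N,N'$. Hence $\E\Gamma_\nu^2\le3\kappa V_\nu$ and
$$\log\E e^{-t\Gamma_\nu}\le\E e^{-t\Gamma_\nu}-\mathrm{Id}\le\big(-t+\tfrac32\kappa t^2\big)V_\nu,\qquad t>0 .$$
With $t=1/(6\kappa)$, (\ref{tropp}) gives $\mathbb P(\lambda_{\min}(\Gamma)\le\frac12)\le e^{-1/(24\kappa)}\dim\cE\to0$.

Let $\omega\in[0,1]$ be a fixed Lipschitz function of $\lambda_{\min}(\Gamma)^{1/2}$, equal to $0$ when $\lambda_{\min}\le\frac14$ and to $1$ when $\lambda_{\min}\ge\frac12$. The derivative of $\Xi\psi$ in a direction $h$ is $\sqrt2\mathbf A_\psi h$. So, with $h$ running over an orthonormal basis,
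$$\sum_h|(D_h\Xi)\psi|^2=|\psi|^2,\qquad\sum_h|(D_h\Xi)^*w|^2=2\sum_i|\mathbf A_iw|^2\le\kappa|w|^2.$$
Here $i$ indexes an orthonormal basis of $\cE$, and the inequality holds because the blocks of $2\sum_i\mathbf A_i^2$ have trace at most $\kappa$. The first identity gives $|D\omega|\le C$, since the smallest singular value is a $1$-Lipschitz function of $\Xi$.

For $v\in\cE$ let $u=\omega\,\Xi\Gamma^{-1}v/\sqrt2$. From
$$D_h(\Xi\Gamma^{-1})=(\mathrm{Id}-\Xi\Gamma^{-1}\Xi^*)(D_h\Xi)\Gamma^{-1}-\Xi\Gamma^{-1}(D_h\Xi)^*\Xi\Gamma^{-1}$$
we obtain $|u|+\|Du\|_{HS}\le C|v|$, and so $\E(D^*u)^2\le C|v|^2$. As $\langle DW(\psi),u\rangle=\omega\langle\psi,v\rangle$, for real $f$ we get
$$\langle\E[\omega\nabla f(x+W)],v\rangle=\E[f(x+W)D^*u]\le C|v|\,(\E f(x+W)^2)^{1/2}.$$
For vector valued $f$, take the supremum over $|v|\le 1$ in each coordinate and sum the squares. Finally let $\tilde W$ have the law of $W$ under $\omega\,d\mathbb P/\E\omega$. \qed

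Lemma \ref{white} gives regularity for the weak norm $|\cdot|_\cP$. We now upgrade this to $|\cdot|_\cQ$.

\begin{prop}\label{true}
Let $\mathcal N$ be a set of at least $cn$ and at most $n$ integers. Then
$$W(\psi)=n^{-1/2}\sum_{k\in\mathcal N}Z_{(k,k+1)}(\psi),\qquad\psi\in\cE,$$
is regular for $|\cdot|_\cQ$. Moreover, for each fixed $q$ it is within $o(1)$ in total variation of a vector satisfying (\ref{high}) for this norm.
\end{prop}
\pf The second claim follows from the first by splitting $\mathcal N$ into $q$ parts. By Proposition \ref{loops}, $W$ is the sum of the independent vectors $n^{-1/2}Z_{k+I}$, $k\in\mathcal N$, $I\in\cP$, and of an independent remainder. Lemmas \ref{part} and \ref{white}, with $\kappa=1/\#\mathcal N$, show that $W$ is regular for $|\cdot|_\cP$.

Fix $q$ so large that $mK^{1/2}\varepsilon^q\to0$. Split $\mathcal N$ into $q^2+q+1$ groups of comparable size. All groups but the last provide a vector $\tilde W$ satisfying (\ref{high}) for $|\cdot|_\cP$ up to the order $q^2+q$. From the last group, of size $N\asymp n$, we keep the independent summand $W'=n^{-1/2}\sum_k\sum_{Q\in\cQ}Z_{k+Q}$. In law, $W'(\psi)=I_2(\mathbf A_\psi)$, where $\mathbf A_\psi$ is the direct sum of $N$ copies of $d_Hn^{-1/2}A_\psi$, with $\cG=\bigoplus G_Q$.

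Let $\|g\|\le1$ and $f=g_{\tilde W}$. Let $y_r$ be the supremum norm of $\nabla^{r+1}f_{W'}$ with one index measured by $|\cdot|_\cQ$ and the other $r$ by $|\cdot|_\cP$. We must show $y_0\le C$. By (\ref{comp}), $y_r\le CK^{1/2}$ for $r<q^2+q$.

Take $r\le q^2$ and $F=\nabla^rf$, with values normed by $|\cdot|_\cP$. Applying (\ref{ibp}) $q$ times, with $F$ and its derivatives evaluated at $x+W'$, gives
$$\E[F\,W'(\psi)]=\sum_{k=1}^q2^k\sum_{|\mathbf i|=k}\tr(\mathbf A_{\mathbf i}\mathbf A_\psi)\,\E\,\partial_{\mathbf i}F+2^q\sum_{|\mathbf i|=q}\E[\partial_{\mathbf i}F\;I_2(\mathbf A_{\mathbf i}\mathbf A_\psi)].$$
We put $\psi=\chi_j$ and take the $\ell^2$ norm in $j$ of each term.
\begin{itemize}
\item The left side is at most $\|F\|\le C$, by Bessel's inequality.
\item Since $2\tr\mathbf A_\psi^2=\frac Nn|\psi|_\cQ^2$, the supremum over $x$ of the term $k=1$ is $\frac Nny_r$.
\item For $k\ge2$, the sum over each index does not depend on the basis, so we may use $(\chi_j)$ for $i_k$. By (\ref{ch1}) and duality, this term is at most
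$$CNn^{-(k+1)/2}K^{s(k-1)}y_{r+k-1}\le C\varepsilon^{k-1}y_{r+k-1}.$$
\item By (\ref{ch2}), the last term is at most $CmK^{1/2}\varepsilon^q\le C$.
\end{itemize}
Thus $y_r\le C+C\varepsilon\max_{1\le k<q}y_{r+k}$ for $r\le q^2$. After $q$ iterations, $y_0\le C+C\varepsilon^qK^{1/2}\le C$. \qed

The last function in (\ref{red}) is not periodic, and needs a separate statement.

\begin{prop}\label{endp}
Let $b(t)=e^{-\alpha(n-t)}-b_0$ with $0\le b_0\le1/(\alpha n)$. Let $Z'=\sum_{k=n-N}^{n-1}\sum_{I\in\cP}Z_{k+I}$, where $cn\le N\le n$, and put $W=(n^{-1/2}Z'|_\cE,\,Z'(b))$. Then, uniformly in $y\in\R$,
$$d_{TV}\big(W+(0,y),W\big)\le Cm^\beta|y|+o(1).$$
\end{prop}
\pf Put $v(t)=e^{-\alpha(1-t)}$ on $(0,1)$. Then $V_I(v)\asymp V_I(1)\asymp|I|^{2H}\le m^{-2H}$. By convexity, $|v|_\cP^2\asymp|1|_\cP^2\ge c(\#\cP)^{1-2H}\ge cm^{-2\beta}$. For $(\psi,t)\in\cE\times\R$ the variance of $Z'(n^{-1/2}\psi+tb)$ is
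$$\sum_{j=0}^{N-1}\big|n^{-1/2}\psi+te^{-\alpha j}v-tb_0\big|_\cP^2\asymp|\psi|_\cP^2+t^2|v|_\cP^2.$$
Indeed, the vectors $(n^{-1/2})_{j<N}$ and $(e^{-\alpha j})_{j<N}$ have norms of order one and inner product $O(n^{-1/2})$, while $(b_0)_{j<N}$ has norm $O(n^{-1/2})$. Each cell $k+I$ therefore has trace at most $C(n^{-1}+m^{-1})$. Lemma \ref{white} and (\ref{tv}) give the result. \qed

\subsection{Slow perturbations of the Gaussian field}

Assume now that $m^{2\beta}\le Cn^{1-\delta}$, and take $\cQ=\{(0,1)\}$ and $K=\#\cP\asymp m$. Then $|\cdot|_\cQ\asymp\|\cdot\|_{(-\beta)}$. The embedding of the periodic Sobolev space of order $-\beta$ into that of order $-r$ has singular values of order $j^{\beta-r}$. Hence
\begin{equation}\label{kyfan}
\sum_j\|\chi_j\|_{(-r)}^2\le C\sum_{j=1}^{3m}j^{2\beta-2r},\qquad r>\beta.
\end{equation}
Also, by Bessel's inequality and $\|ue_k\|_{(\beta)}\le(1+|k|)^\beta\|u\|_{(\beta)}$,
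\begin{equation}\label{peetre}
\sum_j\|\chi_ju\|_{(-1)}^2\le C\sum_k(1+|k|)^{-2}\|ue_k\|_{(\beta)}^2\le C\|u\|_{(\beta)}^2.
\end{equation}

Fix a finite union $U$ of open intervals with $0,1\notin U$, and fix $a_0\in C_c^\infty(U)$. For $1\le\ell\le n$ put $\xi=\xi_{\ell U}$ and
$$a(t)=\ell^{\frac{H-1}2}a_0(t/\ell),\qquad P_a=e^{\xi(\cD a)-\frac12\langle a,\cD a\rangle}-1,\qquad S(\psi)=\frac{d_H}{\sqrt n}:\!\xi^2\!:(\psi1_{(0,\ell)}).$$
The next result says that test functions with mean zero hardly see the slow modes of $\xi$.

\begin{prop}\label{slow}
Suppose that all elements of $\cE$ have mean zero. There is $q=q(H,\delta)$ such that, if $f$ is real and $\|\nabla^kf\|\le1$ with respect to $|\cdot|_\cQ$ for $k\le q$, then
$$|\E[f(S)P_a]|\le C\Big(\frac{\ell^Hm^\beta}n+\frac1{\sqrt n}\Big).$$
\end{prop}
\pf Let $\xi_\tau=\xi+\tau a$ and let $S_\tau$ be the corresponding shift of $S$. Put $\lambda=2d_Hn^{-1/2}$ and $a_1=a1_{(0,\ell)}$, which is smooth. By the Cameron-Martin formula,
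\begin{equation}\label{cm}
\E[f(S)P_a]=\int_0^1\lambda\sum_i\E[\partial_if(S_\tau)\,\xi_\tau(a_1\psi_i)]\,d\tau .
\end{equation}
For bounded periodic $v$ define $\varrho(v)=\xi_\tau(a_1v)-\xi(\cD(a_1G_\T v))$. We claim that
\begin{equation}\label{rho}
\|\varrho(v)\|_{L^2(\Omega)}\le C\big(\ell^H|\hat v_0|+\|v\|_{(-1)}\big),\qquad\|\xi_\tau(a_1v)\|_{L^2(\Omega)}\le C\ell\|v\|_{(-H/2)}.
\end{equation}
We have $\E\xi(w)^2\le\|w\|_{-H/2}^2=C\int|\hat w(\omega)|^2|\omega|^{-H}d\omega$. For $w=a_1v-\cD(a_1G_\T v)$,
$$\hat w(\omega)=\hat v_0\hat a_1(\omega)+\sum_{j\ne0}\hat v_j\,\hat a_1(\omega-2\pi j)\Big(1-\Big|\frac\omega{2\pi j}\Big|^H\Big).$$
The first term contributes $|\hat v_0|\,\|a_1\|_{-H/2}\le C\ell^H|\hat v_0|$. Since $|1-|x|^H|\le|1-x|$ and $|\omega\hat a_1(\omega)|\le C(1+|\omega|)^{-2}$, the $j$th term is at most $C|\hat v_j/j|(1+|\omega-2\pi j|)^{-2}$. Now use Cauchy-Schwarz in $j$ and
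$$\int(1+|\omega-2\pi j|)^{-2}|\omega|^{-H}d\omega\le C(1+|j|)^{-H}.$$
The same computation, with $|\hat a_1(\omega)|\le C\ell(1+|\omega|)^{-2}$, bounds $\xi(a_1v)$. The deterministic part $\tau\int a_1^2v$ is at most $C\ell^H|\hat v_0|+C\sum_{j\ne0}|\hat v_j|j^{-2}$. This proves (\ref{rho}).

The function $a_1G_\T v$ is bounded, has compact support in $\ell U$ and lies in the Sobolev space of order $H$. Integration by parts in this direction gives, for smooth $F$,
$$\E[F(S_\tau)\xi_\tau(a_1v)]=\E[F(S_\tau)\varrho(v)]+\lambda\sum_i\E[\partial_iF(S_\tau)\,\xi_\tau(a_1\psi_iG_\T v)].$$
Put $v_{\mathbf i}=\psi_{i_k}G_\T\psi_{i_{k-1}}\cdots G_\T\psi_{i_1}$. By iteration, the integrand in (\ref{cm}) equals
\begin{equation}\label{exp}
\sum_{k=1}^{q-1}\lambda^k\sum_{|\mathbf i|=k}\E[\partial_{\mathbf i}f(S_\tau)\varrho(v_{\mathbf i})]+\lambda^q\sum_{|\mathbf i|=q}\E[\partial_{\mathbf i}f(S_\tau)\xi_\tau(a_1v_{\mathbf i})].
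\end{equation}
We switch to the basis $(\chi_j)$ in the first and the last index. By (\ref{comp}), we still have $\sum_{|\mathbf i|=k}(\partial_{\mathbf i}f)^2\le1$, and we apply Cauchy-Schwarz.

For $k=1$ the means vanish. So (\ref{rho}) and (\ref{kyfan}) with $r=1$ bound this term by $Cn^{-1/2}$.

For $k\ge2$, (\ref{rho}) and (\ref{peetre}) bound the $k$th term by
$$C\ell^Hn^{-k/2}\Big(\sum_{|\mathbf i|=k-1}\|G_\T v_{\mathbf i}\|_{(\beta)}^2\Big)^{1/2},$$
where now only $i_1$ refers to $(\chi_j)$. For $k=2$ this is at most $C\ell^Hm^\beta/n$, by (\ref{kyfan}) with $r=\frac12$. For $k\ge3$ we use Lemma \ref{chain} with $\cG=G_\T$ and write
$$G_\T v_{\mathbf i}=G_\T^{s/H}B_{i_{k-1}}\cdots B_{i_2}G_\T^{\sigma/H}\chi_{i_1}.$$
By (\ref{kyfan}) with $r=\sigma$, the sum is at most $CK^{2s(k-1)}$. By (\ref{eps}), the term is at most $C\ell^HK^s\varepsilon^{k-2}/n\le C\ell^Hm^\beta/n$.

For the last term of (\ref{exp}), note that $\|v\|_{(-H/2)}\le\|v\|_{(-1)}+C\|G_\T^{1/2}v\|_{L^2}$. The norms $\|v_{\mathbf i}\|_{(-1)}$ are estimated as above, and (\ref{ch2}) applies to $G_\T^{1/2}v_{\mathbf i}=A_{i_q}\cdots A_{i_2}G_\T^{1/2}\chi_{i_1}$. So the last term is at most $C\ell mK^{1/2}\varepsilon^q$, which is $O(n^{-1/2})$ for $q$ large. \qed

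\section{Minimax lower bounds}

Write $1_n=1_{(0,n)}$. Given $\cE$ and a function $b$ as in Proposition \ref{endp}, we consider
$$S(\psi)=n^{-1/2}Z(\psi1_n),\quad\psi\in\cE,\qquad Y=Z(b1_n).$$
Fix $\eta\in(0,\frac12]$. Let $Z^{\rm mid}$ be the sum of the $Z_{(k,k+1)}$ over the periods contained in $[(1-\eta)n,(1-\eta/2)n]$. Let $Z^{\rm end}$ be the sum of the $Z_{k+I}$, $I\in\cP$, over the periods contained in $[(1-\eta/2)n,n]$. Their contributions to $S$ and $Y$ carry the same superscripts. Since the risks are monotone in $m$, we may and do assume $m\to\infty$.

\begin{prop}\label{two}
Let $1\le i\le p$ and let $n$ be large. If $m^{2\beta}\le n^{1-\delta}$, then $R^{(i)}_{n,m}\ge c/n$. If $n^{1-\delta}\le m^{2\beta}\le n^{1/\delta}$, then $R^{(i)}_{n,m}\ge cn^{-\delta}m^{-2\beta}$.
\end{prop}
\pf Take $\cE=\cE_0\oplus\R1$, $b_0=0$ and $\eta=\frac12$. In the first case let $\cQ=\{(0,1)\}$. In the second let $K=\lceil n^{(1-\delta)/2\beta}\rceil$ and choose $\cQ$ with $\#\cQ\le Cm/K$.

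Move the coordinate $\mu_i$ of $\vartheta_0$ by $\theta$. By (\ref{red}), the data are a fixed function of $(S+\theta x,Y+\theta y)$, where $x(\psi)=\sqrt n\int_0^1\psi\varphi_i$ and $|y|\le C$. By Lemma \ref{sob}(b) and (d), the norm of $x$ dual to $|\cdot|_\cQ$ is at most
$$C\sqrt n\Big(\sum_Q\|\varphi_i1_Q\|_\beta^2\Big)^{1/2}\le C\sqrt n(\#\cQ)^\beta.$$

Condition on $Z^{\rm mid}$ and $Z-Z^{\rm mid}-Z^{\rm end}$. Proposition \ref{endp} allows us to remove $\theta y+Y^{\rm mid}$ from the last coordinate. As $\E|Y^{\rm mid}|$ is exponentially small, this costs $Cm^\beta|\theta|+o(1)$ in total variation. After this removal $Z^{\rm mid}$ enters only through $S^{\rm mid}$, so Proposition \ref{true} and (\ref{tv}) allow us to remove $\theta x$. The laws of the data for the values $0$ and $\theta$ are therefore at distance at most
$$C|\theta|\big(\sqrt n(\#\cQ)^\beta+m^\beta\big)+o(1).$$
This is less than $\frac12$ for $\theta=cn^{-1/2}$ in the first case and for $\theta=cn^{-\delta/2}m^{-\beta}$ in the second. Any estimator then errs by at least $\theta/2$ with probability at least $\frac14$ under one of the two laws. \qed

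For the average level $\mu_1$ we need Proposition \ref{slow}.

\begin{prop}\label{level}
\begin{itemize}
\item[(A)] If $m=o(m_n^*)$, then $\liminf n^{2-2H}R^{(1)}_{n,m}\ge1$.
\item[(B)] If $m\ge m_n^*$ and $m^{2\beta}\le n^{1-\delta}$, then $R^{(1)}_{n,m}\ge cm^{-2\beta}$ for $n$ large.
\end{itemize}
\end{prop}
\pf Take $\cE=\cE_0$ and choose $b_0$ so that $\int_0^nb=0$. In case (A), Section 4 applies with $\delta=2H-1$. We make the following choices.
\begin{itemize}
\item[(A)] $\eta$ is arbitrary, $U=\R\setminus(\{0\}\cup[1-\eta,1])$, $\ell=n$ and $N=1$.
\item[(B)] $\eta=\frac12$, $U=(0,1)$, $\ell=\lfloor(\gamma\sqrt n)^{1/\beta}/m\rfloor$ and $N=\lfloor n/2\ell\rfloor$, with a small constant $\gamma>0$. Then $\ell\to\infty$ and $\ell\le n/2$.
\end{itemize}
Put $\rho=\sqrt N\ell^H/n$. In both cases $\rho\sqrt n\to\infty$ and $N/n\to0$. Moreover $m^\beta\rho\to0$ in case (A), and $m^\beta\rho\asymp\gamma$ in case (B). The constants $C$ below do not depend on $\gamma$. Define
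$$Z^{\rm act}=\sum_{j=0}^{N-1}Z_{j\ell+\ell U},\qquad\zeta=\frac{Z^{\rm act}(1_n)}{n\rho}.$$
By Proposition \ref{loops}, $Z=Z^{\rm act}+Z^{\rm mid}+Z^{\rm end}+Z^{\rm rest}$ with four independent terms. Fix $T>0$, let $w(x)=\min(x^2,4T^2)$, and let $[x]_T$ be the projection of $x$ on $[-T,T]$.

{\it Step 1: reduction to prediction.} If $\mu_1$ is moved by $\theta$, then by (\ref{red}) an estimator of $\theta$ has the form $h(S,Y,\theta+Z^H_n/n)$. Average the loss $w((h-\theta)/\rho)$ over $\theta$ in a fixed small interval, and substitute $z=\theta+Z^H_n/n$. The interval of integration moves by $Z_n^H/n$, which tends to $0$ in $L^1$. Since $w$ is bounded,
$$\rho^{-2}R^{(1)}_{n,m}\ge\inf_g\E\,w\Big(\frac{Z^H_n}{n\rho}-g(S,Y)\Big)-o(1),$$
where $g$ ranges over Borel functions.

{\it Step 2: removal of $Y$.} The variable $(Z^{\rm mid}+Z^{\rm end})(1_n)$ has variance $O(n)$, so it may be dropped from $Z^H_n$ at a cost $o(1)$. For $n$ large we have $|b|\le C/n$ on $(0,(1-\eta/2)n)$. Green kernels are nonnegative, so $\E|Y^{\rm act}+Y^{\rm mid}|\le C\rho$. By Proposition \ref{endp}, applied conditionally on the other three terms, $Y^{\rm act}+Y^{\rm mid}$ may be dropped from $Y$ at a cost $CT^2m^\beta\rho+o(1)$.

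Next we condition on $Z^{\rm end}$ and $Z^{\rm rest}$, which can only decrease the infimum. We also replace $S^{\rm mid}$ by the vector $\tilde W$ from Proposition \ref{true}, with $q$ as in Proposition \ref{slow}. Since $w(x-y)\ge([x]_T-[y]_T)^2$, we obtain
\begin{equation}\label{pred}
\rho^{-2}R^{(1)}_{n,m}\ge\inf_{|g|\le T}\E\big([\zeta]_T-g(S^{\rm act}+\tilde W)\big)^2-CT^2m^\beta\rho-o(1).
\end{equation}
By approximation, the infimum may be restricted to smooth $g$ with compact support.

{\it Step 3: a test variable.} Realize the $N$ summands of $Z^{\rm act}$ as Wick squares of independent Gaussian fields. Take a fixed finite linear combination of variables $P_a$. Let $P_j$ be its copy for the $j$th field, and put $P=N^{-1/2}\sum_jP_j$. As $\ell$ is an integer, Proposition \ref{slow} applies to each field conditionally on the others, with $f$ a multiple of a translate of $g_{\tilde W}$. It gives
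$$|\E[P\,g(S^{\rm act}+\tilde W)]|\le CT\sqrt N\Big(\frac{\ell^Hm^\beta}n+\frac1{\sqrt n}\Big)=CTm^\beta\rho+o(1).$$
By Cauchy-Schwarz and (\ref{pred}),
\begin{equation}\label{fin}
\rho^{-2}R^{(1)}_{n,m}\ge\frac{\big(\E[P[\zeta]_T]-CTm^\beta\rho\big)_+^2}{\E P^2}-CT^2m^\beta\rho-o(1).
\end{equation}

{\it Case (A).} Here $\rho=n^{H-1}$, and by scaling the law of $(P,\zeta)$ does not depend on $n$. Letting $n\to\infty$ and then $T\to\infty$ in (\ref{fin}), we get $\liminf\rho^{-2}R^{(1)}_{n,m}\ge(\E P\zeta)_+^2/\E P^2$. The variables $P$ are dense among the centered square integrable functionals of the field. Hence
$$\liminf n^{2-2H}R^{(1)}_{n,m}\ge\E\zeta^2=2d_H^2\int_0^1\!\!\int_0^1G_U(x,y)^2dx\,dy.$$
Points are polar, so $G_U\uparrow G_\R$ almost everywhere as $\eta\downarrow0$. The right side then tends to $\E(Z_1^H)^2=1$.

{\it Case (B).} Use a single $P_a$ with $a_0\ne0$. Then $\E P^2$ is a constant, and $\E P\zeta=d_H\int a_0^2>0$ by the Cameron-Martin formula. Since $\E\zeta^4\le C$, we can fix $T$, independently of $\gamma$, with $\E[P[\zeta]_T]\ge\frac12\E P\zeta$. For $\gamma$ small enough, (\ref{fin}) gives $R^{(1)}_{n,m}\ge c\rho^2\ge c'm^{-2\beta}$. \qed

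Propositions \ref{two} and \ref{level}, together with monotonicity in $m$, prove our main result. It needs no identifiability condition, and it remains true if all parameters other than $\mu_i$ are known.

\begin{theorem}\label{lower}
Let $H\in(\frac12,1)$ and $\delta\in(0,1)$, and consider the setting of Section 3. There is $c>0$ such that the following holds for every sequence $m=m_n$ and all large $n$.
\begin{itemize}
\item[(i)] If $m^{2H-1}\le n^{1-\delta}$, then $R^{(1)}_{n,m}\ge c\,(n^{2-2H}+m^{2H-1})^{-1}$, and $R^{(i)}_{n,m}\ge c/n$ for $i\ge2$.
\item[(ii)] If $n^{1-\delta}\le m^{2H-1}\le n^{1/\delta}$, then $R^{(i)}_{n,m}\ge c\,n^{-\delta}m^{1-2H}$ for all $i$.
\end{itemize}
Moreover, if $m=o(m_n^*)$, then $\liminf n^{2-2H}R^{(1)}_{n,m}\ge1$.
\end{theorem}

\section{Estimators attaining the bounds}

Let $\tilde h(t)=\int_{-\infty}^te^{-\alpha(t-s)}L(s)ds$. In this section we assume a uniform version of condition (A1) of \cite{ST}.
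\begin{itemize}
\item[(A1)] There is an element $\varphi_{p+1}\notin\{\varphi_1,\dots,\varphi_p\}$ of the trigonometric basis such that $\inf_\Theta|\langle\tilde h,\varphi_{p+1}\rangle_{L^2(0,1)}|>0$.
\end{itemize}
It holds, for instance, for $L(t)=\mu_1+\mu_2\sqrt2\sin2\pi t$ with $\mu_2$ bounded away from zero. Let $k_0$ be the highest frequency among $\varphi_1,\dots,\varphi_{p+1}$, and put
$$z_j=\frac1n\int_0^ne_{-j}\,dZ^H,\qquad y_j=\frac1n\int_0^ne_{-j}\,dX,\qquad\lambda_M=\frac1M\sum_{j=M+1}^{2M}\mathfrak g(2\pi j)\asymp M^{-H}.$$
We estimate the low harmonics of the noise from the high harmonics of the data by
$$\hat z_k=\frac n{4d_H\lambda_MM}\sum_{j=M+1}^{2M}\big(y_{j+k}\overline{y_j}-\E[z_{j+k}\overline{z_j}]\big),\qquad0\le k\le k_0.$$
The centering does not depend on $\vartheta$.

\begin{prop}\label{noise}
For $M\ge4k_0$ we have $\hat z_k=z_k+N_k+r_k$, where $N_k$ belongs to the fourth Wiener chaos and, uniformly on $\Theta$,
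$$\|N_k\|_{L^2(\Omega)}\le CM^{-\beta},\qquad\|r_k\|_{L^2(\Omega)}\le CM^{-\beta}(n^{H-1}+M^{H-1}).$$
\end{prop}
\pf Write $G=G_\R$ and $F_j=G^{1/2}1_ne_jG^{1/2}$, so that $z_j=d_Hn^{-1}I_2(F_{-j})$. Let $\Sigma$ be the Gram matrix of $(F_j)_{M<j\le3M}$. We claim that
\begin{equation}\label{gram}
\|\Sigma\|\le CnM^{-2\beta}.
\end{equation}
Take $\psi=\sum_{M<j\le3M}c_je_j$ with $\sum|c_j|^2=1$, and let $\Psi=\sum c_je_j/(2\pi ij)$. We must bound $\int|\widehat{1_n\psi}|^2|\omega|^{-2\beta}d\omega$. For $|\omega|>M$ use Plancherel's theorem. For $|\omega|\le M$ use $|\widehat{1_n\psi}|\le|\omega||\widehat{1_n\Psi}|+2|\Psi(0)|$, together with $\|1_n\Psi\|_{L^2}^2\le n/M^2$ and $|\Psi(0)|^2\le1/M$. This gives (\ref{gram}).

For $j>k_0$, equation (\ref{sde}) and integration by parts give $y_j-z_j=-\alpha(z_j-X_n/n)/(\alpha+2\pi ij)$. For $M<j\le3M$ we thus have $\|z_j\|_{L^4}\le Cn^{-1/2}M^{-\beta}$ and $\|y_j-z_j\|_{L^4}\le Cn^{-1/2}M^{-1}$. Replacing $y$ by $z$ in $\hat z_k$ therefore costs $CM^{H-1-\beta}$ in $L^2(\Omega)$.

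After this replacement we apply the product formula (\ref{prod}). The fourth chaos part $N_k$ has second moment at most $C(n\lambda_MM)^{-2}\|\Sigma\|_{HS}^2\le CM^{-2\beta}$. The second chaos part is
$$\frac{d_H}{n\lambda_M}I_2\big(G^{1/2}1_ne_{-k}\,\mathcal K\,1_nG^{1/2}\big),$$
where $\mathcal K$ is convolution with $|t|^{H-1}D_M(t)\theta(t/n)$. Here $D_M=M^{-1}\sum_{j=M+1}^{2M}e_{-j}$, and $\theta\in C_c^\infty(\R)$ equals $1$ on $[-1,1]$. Replacing $\mathcal K$ by $\lambda_M\mathrm{Id}$ gives exactly $z_k$.

Since $1_n$ is a bounded multiplier of $\mathcal H^{H/2}$, we may drop the second factor $1_n$ when bounding the Hilbert-Schmidt norm of the difference. Also
$$\|1_ne^{i\omega\cdot}\|_{-H/2}^2=2\int_0^n(n-t)t^{H-1}\cos(\omega t)\,dt\le Cn\min(n^H,|\omega|^{-H}).$$
If $\hat{\mathcal K}$ is the symbol of $\mathcal K$, the second moment of the difference is therefore at most
\begin{equation}\label{err}
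\frac C{n\lambda_M^2}\int|\hat{\mathcal K}(\omega)-\lambda_M|^2\,|\omega|^{-H}\min(n^H,|\omega-2\pi k|^{-H})\,d\omega.
\end{equation}
By two integrations by parts, the Fourier transform of $|t|^{H-1}\theta(t/n)$ is $\mathfrak g(\omega)+O(\omega^{-2})$ for $|\omega|\ge1$, uniformly in $n$. Hence $|\hat{\mathcal K}(\omega)-\lambda_M|\le C(1+|\omega|)M^{-1-H}$ for $|\omega|\le\pi M$. For $|\omega|>\pi M$ the weight in (\ref{err}) is at most $C|\omega|^{-2H}$. Moreover $|D_M(t)|\le\min(1,(M\operatorname{dist}(t,\mathbb Z))^{-1})$, so Plancherel's theorem gives $\int|\hat{\mathcal K}|^2\le C(M^{-2\beta}+n^{2\beta}/M)$. Altogether (\ref{err}) is at most
$$Cn^{-1}(M^{-2\beta}+n^{2\beta}/M)\le Cn^{2H-2}M^{-2\beta}.$$ \qed

For $i\le p+1$ put
$$\Delta_i=\frac1n\int_0^n\varphi_i\,dX,\qquad\Lambda_{n,i}=\frac1n\int_0^n\varphi_iX_t\,dt,\qquad\zeta_i=\frac1n\int_0^n\varphi_i\,dZ^H.$$
Then $\Delta_i=\mu_i-\alpha\Lambda_{n,i}+\zeta_i$, with $\mu_{p+1}=0$. We have $\zeta_1=z_0$ and $\E\zeta_1^2=n^{2H-2}$. For $i\ge2$, $\zeta_i$ is a multiple of the real or imaginary part of some $z_k$ with $k\ge1$, and $\E\zeta_i^2\le C/n$ by the proof of (\ref{gram}). Let $\hat\zeta_i$ be formed in the same way from the $\hat z_k$.

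Given weights $t_i\in[0,1]$, let $\hat\alpha$ be the projection of $-(\Delta_{p+1}-t_{p+1}\hat\zeta_{p+1})/\Lambda_{n,p+1}$ on the range of $\alpha$ in $\Theta$, and set
$$\hat\mu_i=\Delta_i-t_i\hat\zeta_i+\hat\alpha\Lambda_{n,i},\qquad i\le p.$$
This estimator uses $p+1+2(M+k_0)$ real test functions. When all $t_i$ vanish it needs only $p+1$ of them, and it is the estimator of \cite{ST} with its estimate of $\alpha$ truncated. We denote that estimator by $\bar\vartheta_n$.

\begin{theorem}\label{upper}
Assume (A1), and let $m\ge p+1$ grow at most polynomially in $n$. There is an estimator based on $m$ test functions such that, uniformly on $\Theta$,
$$\E(\hat\mu_1-\mu_1)^2\le\frac C{n^{2-2H}+m^{2H-1}},\qquad\E(\hat\alpha-\alpha)^2+\sum_{i=2}^p\E(\hat\mu_i-\mu_i)^2\le\frac C{n+m^{2H-1}}.$$
\end{theorem}
\pf Put $\epsilon_i=\zeta_i-t_i\hat\zeta_i$. Then $|\hat\alpha-\alpha|\le\min(C,|\epsilon_{p+1}/\Lambda_{n,p+1}|)$ and $\hat\mu_i-\mu_i=\epsilon_i+(\hat\alpha-\alpha)\Lambda_{n,i}$. By (\ref{fub}), $\Lambda_{n,i}-\langle\tilde h,\varphi_i\rangle$ is $O(1/n)$ plus a double integral of standard deviation $O(n^{H-1})$. By hypercontractivity and (A1), for every $r$ we have $|\Lambda_{n,p+1}|\ge c$ and $|\Lambda_{n,i}|\le C$ outside an event of probability $O(n^{-4r})$. Hence
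\begin{equation}\label{lin}
\|\hat\alpha-\alpha\|_{L^2}+\|\hat\mu_i-\mu_i-\epsilon_i\|_{L^2}\le C\|\epsilon_{p+1}\|_{L^2}+O(n^{-r}).
\end{equation}
If $m$ is below a suitable constant, take all $t_i=0$. Otherwise let $M=\lfloor m/4\rfloor$, and take $t_i=1$ if $M^{-2\beta}\le\E\zeta_i^2$ and $t_i=0$ if not. By Proposition \ref{noise}, $\E\epsilon_i^2\le C\min(\E\zeta_i^2,m^{-2\beta})$. \qed

Theorems \ref{lower} and \ref{upper} give the orders announced in the Introduction. It remains to locate the threshold exactly.

\begin{theorem}
Assume (A1). Then $n^{2-2H}\sup_\Theta\E_\vartheta|\bar\vartheta_n-\vartheta|^2\to1$. For every sequence $m=m_n\ge p+1$,
$$n^{2-2H}R_{n,m}\to1\iff m/m_n^*\to0,\qquad n^{2-2H}R_{n,m}\to0\iff m/m_n^*\to\infty.$$
\end{theorem}
\pf The first claim follows from (\ref{lin}) with all $t_i=0$. With Theorem \ref{lower}, it gives the limit $1$ when $m=o(m_n^*)$.

Suppose instead that $m\ge c\,m_n^*$ along a subsequence. Take $M\asymp m_n^*$ with $M\le m/4$, $t_1=t$, and $t_i=0$ for $i\ge2$. Then $\epsilon_1=(1-t)z_0-tN_0-tr_0$, and $z_0$ is orthogonal to $N_0$. By Proposition \ref{noise} and (\ref{lin}),
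$$n^{2-2H}R_{n,m}\le(1-t)^2+Ct^2+o(1),$$
which stays below $1$ for a small fixed $t$. This proves the first equivalence. The second follows from Theorem \ref{lower}(i), Theorem \ref{upper} and monotonicity in $m$. \qed

\section{Appendix: Standard tools}

\subsection{Malliavin calculus}

See \cite{N}. For a Hilbert-Schmidt operator $Y$, $I_2(Y)$ is the double Wiener-It\^o integral of its symmetrized kernel. We have $\E|I_k(f)|^2\le k!\|f\|^2$, with equality for symmetric $f$. All $L^r$ norms are equivalent on a fixed chaos (hypercontractivity). For real symmetric $A$, the $k$th cumulant of $I_2(A)$ is $2^{k-1}(k-1)!\tr A^k$ for $k\ge2$. For symmetric kernels $A,A'$,
\begin{equation}\label{prod}
I_2(A)I_2(A')=I_4(A\otimes A')+4I_2(AA')+2\tr AA'.
\end{equation}
The adjoint $D^*$ of the Malliavin derivative satisfies $\E(D^*u)^2\le\E|u|^2+\E\|Du\|_{HS}^2$. If $W=(I_2(A_i))_i$ with $A_i$ symmetric, the duality between $D$ and $D^*$ gives
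\begin{equation}\label{ibp}
\E[F(W)I_2(Y)]=2\sum_i\E\big[\partial_iF(W)\big(\tr A_iY+I_2(A_iY)\big)\big].
\end{equation}

\subsection{Sobolev spaces and the stable process}

Let $0<r<\frac12$. The following facts can be found in \cite{Ta} and \cite{Tr}. The norm $\|u\|_r^2$ is a multiple of $\iint|u(x)-u(y)|^2|x-y|^{-1-2r}dx\,dy$ (Gagliardo formula). Indicators of intervals $I$ are uniformly bounded multipliers of $\mathcal H^{\pm r}$, and for $u\in\mathcal H^r$ the function $u1_I$ lies in the closure of $C_c^\infty(I)$. For periodic $v$ we have $\|v1_{(0,1)}\|_{\pm r}\asymp\|v\|_{(\pm r)}$. The Sobolev embedding into Lorentz spaces gives, for $w\ge0$,
\begin{equation}\label{lorentz}
\int u^2w\le C\|u\|_r^2\,\sup_{t>0}t\,|\{w>t\}|^{2r}.
\end{equation}

Since $H<1$, the stable process is transient and points are polar. Its Green operators satisfy (see \cite{FOT})
\begin{equation}\label{var}
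\langle\phi,G_U\phi\rangle^{1/2}=\sup\Big\{\int\phi u:\ u\in C_c^\infty(U),\ \|u\|_{H/2}\le1\Big\}.
\end{equation}
So the Cameron-Martin space of $\xi_U$ is the closure of $C_c^\infty(U)$ in $\mathcal H^{H/2}$. For $u$ in this space, the law of $\xi_U+u$ has density $\exp(\xi_U(\cD u)-\frac12\langle u,\cD u\rangle)$ with respect to that of $\xi_U$. These densities, for $u\in C_c^\infty(U)$, span a dense subspace of $L^2$. The shift adds $2\xi_U(\psi u)+\int\psi u^2$ to $:\!\xi_U^2\!:(\psi)$.

For $I=(-1,1)$ and $y\in I$, the formula of M. Riesz \cite{BGR} reads
\begin{equation}\label{riesz}
G_I(x,y)=G_\R(x,y)-\int_{|z|>1}G_\R(x,z)\Pi(y,z)\,dz,\qquad\Pi(y,z)=\frac{c}{|z-y|}\Big(\frac{1-y^2}{z^2-1}\Big)^{H/2}1_{\{|z|>1\}}.
\end{equation}

\subsection{Random matrices}

For independent random symmetric matrices $Y_\nu$, Lemma 3.4 of \cite{Tro} states that
\begin{equation}\label{tropp}
\E\tr\exp\sum_\nu Y_\nu\le\tr\exp\sum_\nu\log\E e^{Y_\nu}.
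\end{equation}

\end{document}
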